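# Approximation capabilities of orthogonal normalizing flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative maps whose Jacobians have orthogonal columns underlie independent mechanism analysis, principal component flows and a common explanation of disentanglement in variational autoencoders. Galperin and Köthe conjectured that such maps, combined with a separable prior, are not universal approximators. We disprove this conjecture in every dimension $D\ge2$. With $C^1$ diffeomorphisms of $\mathbb R^D$ that are exactly orthogonal at every point, every density can be approximated in total variation. The approximation also holds in Kullback–Leibler divergence whenever the target has finite divergence from the prior. With $C^\infty$ maps, orthogonal diffeomorphisms are universal for weak convergence, and orthogonal embeddings are universal in total variation. In particular, the orthogonality hypothesis cannot be refuted from samples.

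**Keywords:** orthogonal coordinates, normalizing flows, independent mechanism analysis, approximation theory

## 1. Introduction

A normalizing flow describes data as the image of independent latent variables under an invertible map. Unconstrained maps can produce any smooth positive density. They can do so in many unrelated ways, however, so the learned latent variables need not have any meaning (Hyvärinen and Pajunen, 1999). This has motivated geometric constraints on the map.

One of the most studied constraints asks the columns of the Jacobian to be mutually orthogonal. It defines independent mechanism analysis (Gresele et al., 2021) and principal component flows (Cunningham et al., 2022), and variational autoencoders promote it implicitly (Rolínek et al., 2019; Reizinger et al., 2022). Its effect on identifiability is studied by Buchholz et al. (2022) and Simon et al. (2026).

Any such constraint may reduce expressivity. Affine coupling flows approximate every distribution weakly (Teshima et al., 2020). Measure-preserving networks approximate every bounded injective measure-preserving map in $L^p$ (Zhu et al., 2021), but volume-preserving flows are not universal in Kullback–Leibler (KL) divergence (Draxler et al., 2024).

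For orthogonal maps, the positive results known to us concern special targets, such as rotation-invariant densities (Buchholz et al., 2022, Proposition 1). There is a natural reason for pessimism. Orthogonality and a prescribed density impose $D(D-1)/2+1$ equations on $D$ unknown functions, an overdetermined system for $D\ge3$. Galperin and Köthe (2026, Section 3.2) conjecture that "orthogonal maps with separable latent priors are not universal approximators".

This paper shows that the conjecture is false. For weak convergence, it fails for $C^\infty$ diffeomorphisms. For total variation and KL divergence, it fails for $C^1$ diffeomorphisms, which is the regularity in the definition of Buchholz et al. (2022). All our approximants satisfy the constraint exactly and everywhere.

The strategy resembles that of Zhu et al. (2021). They reach the target by a flow map and, using the decomposition of Feng and Shang (1995), reduce the construction to modules attached to one pair of coordinates at a time. Their modules are composed, whereas orthogonality is lost under composition. We therefore split the Gram matrix of the Jacobian into coordinate pairs, and assemble the modules by the convex integration method of Nash (1954), Kuiper (1955) and Gromov (1986). The determinant, and hence the likelihood, is controlled by a first round of volume-preserving shears, an idea used by Müller and Šverák (1999) for differential inclusions.

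Section 2 fixes the notation and the model. Section 3 states the approximation theorems, and Section 4 discusses their consequences and limits. The proofs occupy Section 5, and Section 6 is a summary.

## 2. Preliminaries

### 2.1. Notations and definitions

Throughout, $D\ge2$.

- $e_1,\dots,e_D$ is the standard basis, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $t_+=\max(t,0)$. The Jacobian of $f$ is $J_f$.
- For a $D\times D$ matrix $F$ with columns $F_1,\dots,F_D$, put
$$\Delta(F)=\sum_{i<j}|F_i\cdot F_j|,\qquad S(F)=\sum_{i}|F_i|^2+2\Delta(F).$$
We call $\Delta(F)$ the *defect*. Note that $\|F\|^2\le S(F)$.
- For $K\ge1$, $\mathcal K(K)$ is the compact set of matrices with $\det F>0$, $\|F\|\le K$ and $\|F^{-1}\|\le K$.
- A diffeomorphism of $\mathbb R^D$ is *compactly supported* if it is the identity outside a compact set. For an open ball $B$, $\mathcal D(B)$ is the set of $C^\infty$ diffeomorphisms that are the identity outside a compact subset of $B$.
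- Probability densities are identified with their measures, and $f_\#p$ is the image of $p$ under $f$. We write $\mathrm{TV}(p,q)=\frac12\int|p-q|$ and $\mathrm{KL}(p\|q)=\int p\log(p/q)$.

We use Hadamard's theorem in the following form. A $C^1$ map of $\mathbb R^D$ that has positive Jacobian determinant and is the identity outside a compact set is a diffeomorphism. Indeed, it is a proper local diffeomorphism, hence a covering of $\mathbb R^D$.

### 2.2. Orthogonal flows

**Definition 1.** A $C^1$ map $g:\mathbb R^D\to\mathbb R^D$ is *orthogonal* if, at every point, $J_g$ is invertible and $\Delta(J_g)=0$.

Let $\mathcal O^r$ be the set of orthogonal $C^r$ diffeomorphisms of $\mathbb R^D$ onto itself, and let $\mathcal O^1_c$ consist of the compactly supported members of $\mathcal O^1$. Let $\mathcal E^\infty$ be the set of injective orthogonal $C^\infty$ maps, which need not be onto.

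We fix a separable prior density
$$\gamma(x)=\gamma_1(x_1)\cdots\gamma_D(x_D)$$
with smooth positive factors, for example the standard Gaussian. An *orthogonal flow* is a model $g_\#\gamma$ with $g$ orthogonal. Reparametrizing each latent coordinate separately only rescales the columns of $J_g$, so it preserves orthogonality.

## 3. Main results

**Theorem 1.** *For every probability density $p$ on $\mathbb R^D$,*
$$\inf_{g\in\mathcal O^1_c}\mathrm{TV}(p,g_\#\gamma)=0 .$$
*If $\mathrm{KL}(p\|\gamma)<\infty$, then also*
$$\inf_{g\in\mathcal O^1_c}\mathrm{KL}(p\,\|\,g_\#\gamma)=0 .$$

The finiteness condition is necessary for this class, because $g_\#\gamma/\gamma$ lies between two positive constants when $g\in\mathcal O_c^1$. For the Gaussian prior, it holds whenever $p$ has finite second moment and finite differential entropy. Any two of our priors differ by a coordinatewise diffeomorphism. Hence, in the larger class $\mathcal O^1$, it suffices that $p$ have finite divergence from *some* such prior, for instance a product of Cauchy densities.

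Theorem 1 follows from a statement about maps. Orthogonal maps can approximate a diffeomorphism and its Jacobian determinant simultaneously, with bounded distortion.

**Theorem 2.** *Let $\psi$ be a $C^1$ diffeomorphism of $\mathbb R^D$ that is the identity outside a compact subset of an open ball $B$. There is a constant $L$, depending only on $\psi$, such that for every $\varepsilon>0$ some $g\in\mathcal O^1_c$ satisfies $g=\mathrm{id}$ outside $B$, $J_g\in\mathcal K(L)$ everywhere, and*
$$\sup|g-\psi|\le\varepsilon,\qquad \int_B|\det J_g-\det J_\psi|\le\varepsilon .$$

Thus the Lipschitz constants of $g$ and $g^{-1}$ stay bounded as $\varepsilon\to0$. The next result shows that universality does not rely on low regularity.

**Theorem 3.**

1. *Every Borel probability measure on $\mathbb R^D$ is a weak limit of measures $g_\#\gamma$ with $g\in\mathcal O^\infty$.*
2. *For every probability density $p$, $\inf_{g\in\mathcal E^\infty}\mathrm{TV}(p,g_\#\gamma)=0$.*

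## 4. Discussions

### 4.1. Consequences for representation learning

A structural assumption is often checked by asking whether the constrained model fits the data. For orthogonality alone, this check has no power.

**Corollary 1.** *Suppose that a test based on $N$ independent samples rejects with probability at most $\alpha$ under every $g_\#\gamma$ with $g\in\mathcal O^1_c$. Then it rejects with probability at most $\alpha$ under every density. The same holds with $\mathcal E^\infty$ in place of $\mathcal O_c^1$.*

This follows from Theorems 1 and 3 and the inequality $\mathrm{TV}(p^{\otimes N},q^{\otimes N})\le N\,\mathrm{TV}(p,q)$.

A good fit also says little about the latent variables, even when the true and the fitted model are both exactly orthogonal.

**Corollary 2.** *Let $g\in\mathcal O^1_c$, and let $T$ be any Borel map with $T_\#\gamma=\gamma$. There are $g_k\in\mathcal O^1_c$ such that $\mathrm{KL}(g_\#\gamma\,\|\,(g_k)_\#\gamma)\to0$ and $g_k\to g\circ T$ in $\gamma$-probability.*

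This is compatible with identifiability from exact equality of distributions. It shows that such identifiability cannot be stable in $\mathcal O_c^1$ without further assumptions. Local isometries behave differently, since their rigidity yields robust recovery guarantees (Buchholz and Schölkopf, 2024).

### 4.2. Scope of the approximation theory

Counting equations does give the right answer to a different question, that of exact representation by smooth maps.

**Proposition 1.** *If $D\ge3$, there is a smooth positive density that is not equal to $g_\#\gamma$ for any $g\in\mathcal O^\infty$.*

This rests on the classical fact that smooth orthogonal systems depend only on functions of two variables (Darboux, 1910); we include a short proof. Our theorems show that this restriction does not prevent approximation. They concern the whole class of orthogonal maps, and make no claim about a fixed architecture or about training.

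## 5. Proofs

### 5.1. Properties of two-coordinate modules

A *module index* is a triple $(i,j,\kappa)$ with $i<j$ and $\kappa\in\{1,-1\}$. There are $M=D(D-1)$ of them, and the defect splits as
$$\Delta(F)=\sum_{(i,j,\kappa)}(-\kappa F_i\cdot F_j)_+ .\tag{1}$$

Fix a module index and a matrix $F$ with $\det F>0$. Let $\Pi$ be the two-dimensional space orthogonal to all $F_k$ with $k\notin\{i,j\}$, and let $P$ be the orthogonal projection onto $\Pi$. Define
$$n=e_i+\kappa e_j,\qquad \nu=F^{-\top}n,\qquad m=\tfrac12P(F_i+\kappa F_j),$$
$$\xi=\frac{\nu}{|\nu|},\qquad \zeta=\frac{P(F_i-\kappa F_j)}{|P(F_i-\kappa F_j)|}.$$
The last denominator is nonzero because the columns of $F$ are linearly independent.

From $\nu\cdot F_k=n_k$ we get $\nu\in\Pi$, $\nu\cdot\zeta=0$ and $\nu\cdot m=1$. Hence $(\xi,\zeta)$ is an orthonormal basis of $\Pi$, and
$$m=\alpha\xi+\beta\zeta,\qquad \alpha=1/|\nu|>0,\quad \beta=m\cdot\zeta .$$
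All these quantities depend smoothly on $F$, and $n$ does not depend on $F$ at all.

**Lemma 1.** *Let $b\in\Pi$ and $F'=F+bn^\top$. Then $F'_k\cdot F'_l=F_k\cdot F_l$ unless both $k$ and $l$ belong to $\{i,j\}$. Moreover,*
$$\kappa F'_i\cdot F'_j=\kappa F_i\cdot F_j+2m\cdot b+|b|^2,\qquad \det F'=(1+\nu\cdot b)\det F.\tag{2}$$
*If $\kappa F_i\cdot F_j\le0$ and $\kappa F_i'\cdot F_j'\le0$, then $S(F')=S(F)$.*

*Proof.* Only two columns change: $F_i'=F_i+b$ and $F_j'=F_j+\kappa b$. The first claim holds because $b$ is orthogonal to the other columns. Expanding the product gives the first identity in (2), and the second is the determinant formula for a rank-one update.

Finally, $F_i'-\kappa F_j'=F_i-\kappa F_j$. When $\kappa F_i\cdot F_j\le0$, we have
$$|F_i-\kappa F_j|^2=|F_i|^2+|F_j|^2+2|F_i\cdot F_j| ,$$
and likewise for $F'$. The right side collects the only terms of $S$ that can change. ∎

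The next lemma gives a loop of perturbations that has mean zero, yet shifts one inner product by a constant. The determinant stays positive for every amplitude.

**Lemma 2.** *There is a smooth function $b(F,\rho,\theta)\in\Pi$, defined for $\det F>0$ and $\rho,\theta\in\mathbb R$ and $1$-periodic in $\theta$, such that*
$$b(F,0,\theta)=0,\qquad \int_0^1b(F,\rho,\theta)\,d\theta=0,$$
*and $F'=F+b(F,\rho,\theta)n^\top$ satisfies*
$$\kappa F_i'\cdot F_j'=\kappa F_i\cdot F_j+\rho^2,\qquad \det F'>0 .$$

*Proof.* Let $I(\lambda)=\int_0^1e^{\lambda\cos2\pi\tau}d\tau$. This function is even, analytic and unbounded, with $I(0)=1$, $I''(0)>0$, and $I'>0$ on $(0,\infty)$. Therefore
$$\lambda\mapsto\operatorname{sgn}(\lambda)\sqrt{I(\lambda)^2-1}$$
is a smooth diffeomorphism of $\mathbb R$. Let $\lambda$ be the preimage of $\rho/\alpha$, and put $R=\sqrt{\alpha^2+\beta^2+\rho^2}$. Then $R>|\beta|$ and $\alpha^2I(\lambda)^2=R^2-\beta^2$.

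Define positive functions of $\tau$ by
$$u_\pm=\frac{R\pm\beta}{I(\lambda)}\,e^{\pm\lambda\cos2\pi\tau},\qquad w=\frac{u_++u_-}{2R},$$
and set
$$z=\frac1w\Big(\alpha\xi+\frac{u_+-u_-}{2}\,\zeta\Big).$$
Since $u_+u_-=\alpha^2$, we have $w^2|z|^2=(u_++u_-)^2/4$, that is, $|z|=R$. Also $\nu\cdot z=1/w>0$.

The means of $u_\pm$ and $w$ over $[0,1]$ are $R\pm\beta$ and $1$. So $\theta(\tau)=\int_0^\tau w$ is a diffeomorphism of $\mathbb R$ with $\theta(\tau+1)=\theta(\tau)+1$. Its inverse is smooth in $(F,\rho,\theta)$ by the implicit function theorem. Regard $z$ as a function of $\theta$. Then
$$\int_0^1z\,d\theta=\int_0^1zw\,d\tau=\alpha\xi+\beta\zeta=m .$$

Put $b=z-m$. We have $2m\cdot b+|b|^2=R^2-|m|^2=\rho^2$ and $1+\nu\cdot b=\nu\cdot z>0$, so (2) gives both claims about $F'$. If $\rho=0$, then $\lambda=0$, $w=1$ and $z=m$. ∎

Loops of mean zero are realized by maps through the standard corrugation formula.

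**Lemma 3.** *Let $f\in\mathcal D(B)$. Let $b(x,\theta)\in\mathbb R^D$ be smooth, $1$-periodic with mean zero in $\theta$, and zero for $x$ outside a compact subset of $B$. Assume that $\det(J_f(x)+b(x,\theta)n^\top)>0$ for all $x,\theta$. Then, for all small $\delta>0$, the map*
$$f_\delta(x)=f(x)+\delta\int_0^{n\cdot x/\delta}b(x,\theta)\,d\theta$$
*belongs to $\mathcal D(B)$, and uniformly in $x$,*
$$f_\delta=f+O(\delta),\qquad J_{f_\delta}(x)=J_f(x)+b(x,n\cdot x/\delta)\,n^\top+O(\delta).$$

*Proof.* The primitive $\int_0^\theta b(x,\cdot)$ is smooth, periodic in $\theta$ and compactly supported in $x$. It is therefore bounded, as is its derivative in $x$. This gives both estimates. By compactness, $\det J_{f_\delta}>0$ for small $\delta$, and Hadamard's theorem applies. ∎

### 5.2. Approximation results for maps

We first use volume-preserving shears to make the defect small on average.

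**Lemma 4.** *Let $\psi$ and $B$ be as in Theorem 2, let $\Lambda=1+\sup S(J_\psi)$, and let $\varepsilon>0$. Let $\mathcal X$ be the set of $f\in\mathcal D(B)$ with*
$$\sup|f-\psi|<\varepsilon,\qquad \sup|\det J_f-\det J_\psi|<\varepsilon,\qquad \sup S(J_f)<\Lambda .$$
*Then $\mathcal X$ is nonempty, and $E(f)=\int_B\Delta(J_f)$ has infimum zero on $\mathcal X$.*

*Proof.* Mollifying $\psi-\mathrm{id}$ and applying Hadamard's theorem gives an element of $\mathcal X$.

Take $f\in\mathcal X$ with $E(f)>0$, and write $F=J_f(x)$. By (1), some module index satisfies $\int_B(-\kappa F_i\cdot F_j)_+\ge E(f)/M$. Choose $\rho\in C_c^\infty(B)$ with
$$\rho^2\le(-\kappa F_i\cdot F_j)_+,\qquad \int_B\rho^2\ge\frac{E(f)}{2M}.$$
Set
$$b(x,\theta)=\frac{\rho(x)^2}{3\sqrt\Lambda}\cos(2\pi\theta)\,\zeta,\qquad F'=F+bn^\top .$$
Since $\nu\cdot\zeta=0$, we have $\det F'=\det F$. Since $|m|\le\sqrt\Lambda$ and $\rho^2\le\Lambda$,
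$$2m\cdot b+|b|^2\le\tfrac23\rho^2+\tfrac19\rho^2\le\rho^2 .$$
Thus $\kappa F_i\cdot F_j$ and $\kappa F_i'\cdot F_j'$ are both nonpositive wherever $\rho\ne0$. Elsewhere $F'=F$. Lemma 1 now gives, at every point,
$$S(F')=S(F),\qquad \Delta(F')=\Delta(F)-2m\cdot b-|b|^2 .$$

The inequalities defining $\mathcal X$ are strict, so the map $f_\delta$ of Lemma 3 lies in $\mathcal X$ for small $\delta$. By the Riemann–Lebesgue lemma and the Cauchy–Schwarz inequality,
$$\lim_{\delta\to0}E(f_\delta)=E(f)-\frac1{18\Lambda}\int_B\rho^4\le E(f)-cE(f)^2,\qquad c=\frac1{72M^2\Lambda|B|}.$$
Along a minimizing sequence this yields $\inf E\le\inf E-c(\inf E)^2$. Hence $\inf E=0$. ∎

Next we make the defect uniformly small, while changing the Jacobian only slightly where the defect is already small.

**Lemma 5.** *For each $K\ge1$ there is $K^*\ge K$, depending only on $K$ and $D$, with the following property. Let $f\in\mathcal D(B)$ satisfy $J_f\in\mathcal K(K)$ everywhere, and let $\eta>0$. Then some $\tilde f\in\mathcal D(B)$ satisfies, at every point,*
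$$J_{\tilde f}\in\mathcal K(K^*),\qquad \Delta(J_{\tilde f})\le\eta,\qquad|\tilde f-f|\le\eta,$$
$$\|J_{\tilde f}-J_f\|\le K^*\sqrt{\Delta(J_f)}+\eta .$$

*Proof.* Fix $\eta'>0$ and a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. For each module index, put $a=-\kappa\,\partial_if\cdot\partial_jf$ and
$$\rho_{i,j,\kappa}=\chi(a/\eta')\sqrt{a_+}\in C_c^\infty(B).$$
Then $0\le\rho_{i,j,\kappa}\le\min\big(K,\sqrt{\Delta(J_f)}\big)$, and
$$\big|\partial_if\cdot\partial_jf+\rho_{i,j,1}^2-\rho_{i,j,-1}^2\big|\le\eta'.\tag{3}$$

Number the module indices $l=1,\dots,M$. Denote their amplitudes by $\rho_l$, their directions by $n_l$, and their loops from Lemma 2 by $b_l$.

Set $K_0=K$. Given $K_{l-1}$, let $(F,\rho,\theta)$ range over the compact set $\mathcal K(K_{l-1})\times[0,K]\times[0,1]$. The function $b_l$ is smooth and vanishes at $\rho=0$, and $F+b_ln_l^\top$ has positive determinant. So there is $K_l\ge2$ such that, on this set,
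$$F+b_ln_l^\top\in\mathcal K(K_l-1),\qquad \|b_ln_l^\top\|\le K_l\,\rho .$$
These constants depend only on $K$ and $D$.

Starting from $f_0=f$, obtain $f_l$ from $f_{l-1}$ by Lemma 3 with the loop $b_l(J_{f_{l-1}}(x),\rho_l(x),\theta)$. Take $\delta$ so small that $J_{f_l}\in\mathcal K(K_l)$ and that the $O(\delta)$ errors in the map, its Jacobian and each inner product of columns are at most $\eta'$.

By Lemmas 1 and 2, up to these errors, the step with index $(i,j,\kappa)$ adds $\kappa\rho_{i,j,\kappa}^2$ to the inner product of columns $i$ and $j$. It leaves all other inner products of distinct columns unchanged. With (3), the map $\tilde f=f_M$ therefore satisfies
$$|\partial_i\tilde f\cdot\partial_j\tilde f|\le(M+1)\eta'\quad(i<j),\qquad |\tilde f-f|\le M\eta',$$
$$\|J_{\tilde f}-J_f\|\le\sum_{l=1}^MK_l\rho_l+M\eta' .$$
Take $K^*=K_0+\dots+K_M$ and $\eta'$ small enough. ∎

*Proof of Theorem 2.* We may assume $\varepsilon<\frac12\min\det J_\psi$. By Lemma 4, choose $f\in\mathcal X$ with $E(f)\le\varepsilon^2$. The matrices $F=J_f(x)$ satisfy
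$$\|F\|\le\sqrt\Lambda,\qquad \det F\ge\tfrac12\min\det J_\psi,\qquad \|F^{-1}\|\le\|F\|^{D-1}/\det F .$$
So $J_f\in\mathcal K(K)$ for some $K$ depending only on $\psi$.

Let $K^*$ be given by Lemma 5 and put $L=2K^*$. Let $L^*$ be the constant that Lemma 5 assigns to $L$. Choose positive numbers $\eta_k$ with
$$\sum_{k\ge1}\big(L^*\sqrt{\eta_k}+\eta_k\big)\le\min\Big(\varepsilon,\frac1{2K^*}\Big).\tag{4}$$

Apply Lemma 5 to $f$ with tolerance $\eta_1$, obtaining $g_1$ with $J_{g_1}\in\mathcal K(K^*)$. Given $g_k$ with $J_{g_k}\in\mathcal K(L)$ and $\Delta(J_{g_k})\le\eta_k$, apply the lemma with tolerance $\eta_{k+1}$ to obtain $g_{k+1}$. Then
$$|g_{k+1}-g_k|\le\eta_{k+1},\qquad \|J_{g_{k+1}}-J_{g_k}\|\le L^*\sqrt{\eta_k}+\eta_{k+1}.$$
By (4), $\|J_{g_{k+1}}-J_{g_1}\|\le1/(2K^*)$. A matrix within this distance of $\mathcal K(K^*)$ lies in $\mathcal K(2K^*)$, by the Neumann series. So the induction continues.

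The maps $g_k$ and their Jacobians converge uniformly. The limit $g$ is $C^1$, is the identity outside $B$, and satisfies $J_g\in\mathcal K(L)$ and $\Delta(J_g)=0$ everywhere. By Hadamard's theorem, $g\in\mathcal O_c^1$.

Moreover, $\sup|g-\psi|\le2\varepsilon$ and
$$\int_B\|J_g-J_f\|\le K^*\int_B\sqrt{\Delta(J_f)}+\varepsilon|B|\le\big(K^*|B|^{1/2}+|B|\big)\varepsilon .$$
The determinant is Lipschitz on $\{\|F\|\le L\}$, and $f\in\mathcal X$. Hence $\int_B|\det J_g-\det J_\psi|\le C\varepsilon$ with $C$ independent of $\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

### 5.3. Proof of Theorem 1

The target is first approached by a flow map, following Moser (1965).

**Lemma 6.** *If $\mathrm{KL}(p\|\gamma)<\infty$, there are compactly supported $C^\infty$ diffeomorphisms $\psi_k$ with $\mathrm{KL}(p\|(\psi_k)_\#\gamma)\to0$.*

*Proof.* The function $\log(p/\gamma)$ is $p$-integrable. Let $u$ be its truncation to $[-A,A]$. As $A\to\infty$, dominated convergence gives $\int up\to\mathrm{KL}(p\|\gamma)$ and $\int e^u\gamma\to1$; for the latter, use $e^u\le1+p/\gamma$.

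Every bounded measurable function is an almost everywhere limit of uniformly bounded functions in $C_c^\infty$. So there are $u_k\in C_c^\infty$ with
$$\int u_kp\to\mathrm{KL}(p\|\gamma),\qquad \int e^{u_k}\gamma\to1 .$$
For large $k$, choose $\chi_k\in C_c^\infty$ with $0\le\chi_k\le1$ and $\int\chi_ke^{u_k}\gamma\ge\frac12$. The function $c\mapsto\int e^{u_k+c\chi_k}\gamma$ has derivative at least $1/(2e)$ on $[-1,1]$. Hence there are $c_k\to0$ for which $q_k=e^{u_k+c_k\chi_k}\gamma$ is a probability density. Then
$$\mathrm{KL}(p\|q_k)=\mathrm{KL}(p\|\gamma)-\int(u_k+c_k\chi_k)p\to0 .$$

The function $q_k-\gamma$ is smooth, compactly supported and has integral zero. By the Poincaré lemma with compact supports, it equals $\operatorname{div}W$ for a smooth compactly supported field $W$. The positive densities $r_t=(1-t)\gamma+tq_k$ and the fields $v_t=-W/r_t$ satisfy
$$\partial_tr_t+\operatorname{div}(r_tv_t)=0 .$$
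So the time-$1$ flow map $\psi_k$ of $v_t$ sends $\gamma$ to $q_k$. ∎

**Lemma 7.** *Let $\psi$ be as in Theorem 2, and let $g_k$ be given by that theorem with $\varepsilon=1/k$. If $\mathrm{KL}(p\|\psi_\#\gamma)<\infty$, then $\mathrm{KL}(p\|(g_k)_\#\gamma)\to\mathrm{KL}(p\|\psi_\#\gamma)$.*

*Proof.* Write $q=\psi_\#\gamma$ and $q_k=(g_k)_\#\gamma$. All these maps send $B$ onto itself, and $q=q_k=\gamma$ outside $B$. On $B$, the densities lie between positive constants independent of $k$, because $J_{g_k}\in\mathcal K(L)$.

Changing variables and using $\gamma=(q\circ\psi)\det J_\psi$, we get
$$\int_B|q_k-q|=\int_B\big|(q\circ\psi)\det J_\psi-(q\circ g_k)\det J_{g_k}\big|\to0,$$
since $q$ is uniformly continuous on $\overline B$. Thus $\log(q/q_k)$ is uniformly bounded and tends to zero in measure. Dominated convergence gives $\int p\log(q/q_k)\to0$. ∎

*Proof of Theorem 1.* Lemmas 6 and 7 give the statement on KL divergence. Bounded compactly supported densities have finite divergence from $\gamma$, and they are dense among all densities in total variation. Pinsker's inequality therefore gives the statement on total variation. ∎

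For Corollary 2 we use the following result, which is also the last ingredient in Zhu et al. (2021).

**Proposition 2** (Brenier and Gangbo, 2003, Corollary 1.1). *Let $Q\subset\mathbb R^D$ be an open cube, $D\ge2$. Every Lebesgue measure-preserving Borel map of $\overline Q$ into itself is an $L^1$ limit of time-$1$ flow maps of smooth divergence-free fields compactly supported in $(0,1)\times Q$.*

*Proof of Corollary 2.* The distribution functions of the $\gamma_i$ define a diffeomorphism $\Phi:\mathbb R^D\to(0,1)^D$ that sends $\gamma$ to Lebesgue measure. Apply Proposition 2 to $\Phi\circ T\circ\Phi^{-1}$ and conjugate back. This gives compactly supported smooth diffeomorphisms $T_k$ that preserve $\gamma$ and converge to $T$ in probability.

The map $\psi=g\circ T_k$ satisfies $\psi_\#\gamma=g_\#\gamma$. By Theorem 2 and Lemma 7, there is $g_k\in\mathcal O^1_c$ with $\sup|g_k-g\circ T_k|\le1/k$ and $\mathrm{KL}(g_\#\gamma\|(g_k)_\#\gamma)\le1/k$. Since $g$ is continuous, $g_k\to g\circ T$ in probability. ∎

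### 5.4. Results for smooth maps

We again act on two coordinates at a time. This time the modules occupy disjoint regions, so no limit is needed. Letting one latent variable select a location in space is a familiar device from space-filling constructions of generative networks (Bailey and Telgarsky, 2018).

**Lemma 8.** *Let $a<b$, and let $h_0,h_1$ be compactly supported smooth diffeomorphisms of $\mathbb R$. There is a smooth orthogonal diffeomorphism $G$ of $\mathbb R^2$ with $G(s,u)=(s,h_0(u))$ for $s\le a$ and $G(s,u)=(s,h_1(u))$ for $s\ge b$.*

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,a]$ and to $1$ on $[b,\infty)$. For each $t$, let $y\mapsto U(t,y)$ be the inverse of the increasing diffeomorphism $(1-\chi(t))h_0+\chi(t)h_1$. Then $U$ is smooth and $\partial_yU$ has a positive lower bound. The field $\nabla U/|\nabla U|^2$ is therefore bounded and has a complete flow $\varphi_\tau$, with $U\circ\varphi_\tau=U+\tau$.

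Choose $u_0$ fixed by both $h_0$ and $h_1$, so that $\{U=u_0\}$ is the line $y=u_0$. Define
$$G(s,u)=\varphi_{u-u_0}(s,u_0).$$
This map has a smooth inverse: from $z=G(s,u)$ we recover $u=U(z)$, and then $s$ from $\varphi_{u_0-u}(z)$.

Since $U(G(s,u))=u$, the vector $\partial_sG$ is orthogonal to $\nabla U$, while $\partial_uG$ is parallel to it. For $t\le a$ and for $t\ge b$ the field is vertical, which gives the two formulas for $G$. ∎

*Proof of Theorem 3(1).* It suffices to approximate measures $\sum_{l=1}^Nw_l\delta_{y^l}$ with $w_l>0$ and $y^1_1<\dots<y^N_1$, since these are weakly dense.

Take $\eta>0$ so small that the intervals $I_l=[y_1^l-\eta,y_1^l+\eta]$ are disjoint. Take $R$ with $\gamma([-R,R]^D)\ge1-\eta$. For $2\le k\le D$, choose a compactly supported smooth diffeomorphism $h_k^l$ of $\mathbb R$ that maps $[-R,R]$ into $[y^l_k-\eta,y^l_k+\eta]$. For $x_1\in I_l$, set
$$G(x)=\big(x_1,h^l_2(x_2),\dots,h^l_D(x_D)\big).$$

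In the gap between $I_l$ and $I_{l+1}$, place $D-1$ disjoint closed intervals, one for each $k\ge2$. On the interval for $k$, apply Lemma 8 in the variables $(x_1,x_k)$ to replace $h_k^l$ by $h_k^{l+1}$. The other coordinates keep their current one-dimensional maps. For all remaining values of $x_1$, continue $G$ as a coordinatewise map.

Each piece is a product of orthogonal maps in separate variables and sends its slab onto itself. Neighboring pieces agree on an open slab. Hence $G\in\mathcal O^\infty$.

Choose an increasing smooth diffeomorphism $\sigma$ of $\mathbb R$ with $\gamma_1(\sigma^{-1}(I_l))\ge(1-\eta)w_l$ for every $l$. Put $g(x)=G(\sigma(x_1),x_2,\dots,x_D)$, so that $g\in\mathcal O^\infty$. By independence, $g_\#\gamma$ gives mass at least $(1-\eta)^2w_l$ to $y^l+[-\eta,\eta]^D$. Let $\eta\to0$. ∎

*Proof of Theorem 3(2).* We may assume that $p$ is supported in a cube and is constant on the cells of a grid of side $\delta$. Fix $0<r<\delta/2$. We thread a tube through all cells, using a parallel normal frame as in Bishop (1975).

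Group the cells into columns parallel to $e_1$. Order the columns so that consecutive ones share a face. Traverse their axes in alternating directions, and join consecutive axes outside the cube by planar U-turns.

For each turn, use a symmetric convex arc whose curvature is smooth, vanishes near the endpoints, has integral $\pi$, and stays below $1/r$. Such an arc is obtained by smoothing the curvature of a semicircle of diameter $\delta$ and rescaling to width $\delta$. The result is a smooth unit-speed curve $c(s)$, $0<s<\ell$.

Start with the normal vectors $N_k=e_k$, $k\ge2$. In each turn, rotate the normal vector that lies in the plane of the turn together with the tangent, and keep the others constant. Every $N_k'$ is then parallel to $c'$, and $N_k=\pm e_k$ on all straight parts. Define
$$G(s,u)=c(s)+\sum_{k=2}^Du_kN_k(s),\qquad (s,u)\in(0,\ell)\times(-r,r)^{D-1}.$$
Its Jacobian columns are the $N_k$ and a multiple of $c'$. The multiple is positive by the curvature bound. So the columns are nonzero and orthogonal.

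The map $G$ is also injective. The straight parts lie in distinct columns. Each turn lies outside the cube, over the two columns that it joins, and turns on the same side of the cube use disjoint pairs of columns. Within one turn, the inner parallel curve at distance $r$ is still a regular convex arc. The planar section of the tube consists of outward normal segments from this arc, and these are disjoint by uniqueness of the nearest point in a convex set.

Let $u$ be uniform. Give $s$ the step density that assigns to each cell its mass under $p$ and vanishes on the turns. On the straight parts $G$ is an isometry. So the image density equals $(\delta/2r)^{D-1}p$ on the tube, and its total variation distance from $p$ is $1-(2r/\delta)^{D-1}$. This tends to zero as $r\to\delta/2$.

Finally, replace the step density by a smooth positive density on $(0,\ell)$ that is close to it in $L^1$. Precomposing $G$ with the coordinatewise quantile maps from $\gamma$ gives the required element of $\mathcal E^\infty$. ∎

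*Proof of Proposition 1.* Suppose that $q=g_\#\gamma$ with $g\in\mathcal O^\infty$. With $\Phi$ as in the proof of Corollary 2, the map $f=g\circ\Phi^{-1}$ has orthogonal Jacobian columns and satisfies
$$(q\circ f)\,|\det J_f|=1.\tag{5}$$
In this proof, subscripts denote partial derivatives. For distinct $i,j,l$,
$$2f_{ij}\cdot f_l=\partial_i(f_j\cdot f_l)+\partial_j(f_i\cdot f_l)-\partial_l(f_i\cdot f_j)=0 .$$

Now let $i,j,k$ be distinct and let $l$ be arbitrary. Two of $i,j,k$, say $i$ and $j$, differ from $l$. Differentiating $f_{ij}\cdot f_l=0$ gives $f_{ijk}\cdot f_l=-f_{ij}\cdot f_{kl}$. Since the $f_l$ form a basis, $f_{ijk}$ is a fixed smooth function of the first and second derivatives.

By further differentiation, each derivative that involves at least three different variables is a smooth function of derivatives of lower order. Hence the derivatives of $f$ of orders $1$ to $N+1$ at a point are smooth functions of those that involve at most two variables. For fixed $D$ there are $O(N^2)$ of these.

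Apply this at $f^{-1}(0)$. By (5), the Taylor polynomial of $q$ of degree $N$ at $0$ lies in a fixed smooth image of an open subset of a space of dimension $O(N^2)$. The space of all polynomials of degree at most $N$ has dimension $\binom{N+D}{D}$. For $D\ge3$ and large $N$ this is larger, so the image has measure zero. But every such polynomial with positive constant term is the Taylor polynomial of a smooth positive density. ∎

## 6. Summary

Orthogonal flows with a separable prior are universal approximators, contrary to the conjecture of Galperin and Köthe (2026). Universality holds in KL divergence and total variation for $C^1$ diffeomorphisms, in total variation for $C^\infty$ embeddings, and weakly for $C^\infty$ diffeomorphisms.

The main construction reaches the target by a flow map and then repairs the Jacobian one pair of coordinates at a time. Volume-preserving shears remove most of the defect at almost no cost in likelihood, and explicit loops remove the rest.

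One combination is not settled here: approximation in total variation or KL divergence by orthogonal maps that are both $C^\infty$ and onto $\mathbb R^D$. It would also be useful to know the best approximation rate under a bound on second derivatives, since such a bound is a natural way to make the orthogonality hypothesis testable.

## References

Bailey, B., Telgarsky, M., 2018. Size-noise tradeoffs in generative networks. NeurIPS.

Bishop, R.L., 1975. There is more than one way to frame a curve. American Mathematical Monthly 82, 246–251.

Brenier, Y., Gangbo, W., 2003. $L^p$ approximation of maps by diffeomorphisms. Calculus of Variations and Partial Differential Equations 16, 147–164.

Buchholz, S., Besserve, M., Schölkopf, B., 2022. Function classes for identifiable nonlinear independent component analysis. NeurIPS. arXiv:2208.06406.

Buchholz, S., Schölkopf, B., 2024. Robustness of nonlinear representation learning. ICML. arXiv:2503.15355.

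Cunningham, E., Cobb, A., Jha, S., 2022. Principal component flows. ICML.

Darboux, G., 1910. Leçons sur les systèmes orthogonaux et les coordonnées curvilignes. Gauthier-Villars.

Draxler, F., Wahl, S., Schnörr, C., Köthe, U., 2024. On the universality of volume-preserving and coupling-based normalizing flows. ICML.

Feng, K., Shang, Z., 1995. Volume-preserving algorithms for source-free dynamical systems. Numerische Mathematik 71, 451–463.

Galperin, D., Köthe, U., 2026. From core to detail: Unsupervised disentanglement with entropy-ordered flows. arXiv:2602.06940.

Gresele, L., von Kügelgen, J., Stimper, V., Schölkopf, B., Besserve, M., 2021. Independent mechanism analysis, a new concept? NeurIPS.

Gromov, M., 1986. Partial Differential Relations. Springer.

Hyvärinen, A., Pajunen, P., 1999. Nonlinear independent component analysis: Existence and uniqueness results. Neural Networks 12, 429–439.

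Kuiper, N.H., 1955. On $C^1$-isometric imbeddings I. Indagationes Mathematicae 17, 545–556.

Moser, J., 1965. On the volume elements on a manifold. Transactions of the American Mathematical Society 120, 286–294.

Müller, S., Šverák, V., 1999. Convex integration with constraints and applications to phase transitions and partial differential equations. Journal of the European Mathematical Society 1, 393–422.

Nash, J., 1954. $C^1$ isometric imbeddings. Annals of Mathematics 60, 383–396.

Reizinger, P., Gresele, L., Brady, J., von Kügelgen, J., Zietlow, D., Schölkopf, B., Martius, G., Brendel, W., Besserve, M., 2022. Embrace the gap: VAEs perform independent mechanism analysis. NeurIPS. arXiv:2206.02416.

Rolínek, M., Zietlow, D., Martius, G., 2019. Variational autoencoders pursue PCA directions (by accident). CVPR.

Simon, M.C., Frossard, P., De Vleeschouwer, C., 2026. Unsupervised disentanglement without compromises: How functional orthogonality enforces identifiability. arXiv:2606.21385.

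Teshima, T., Ishikawa, I., Tojo, K., Oono, K., Ikeda, M., Sugiyama, M., 2020. Coupling-based invertible neural networks are universal diffeomorphism approximators. NeurIPS.

Zhu, A., Jin, P., Tang, Y., 2021. Approximation capabilities of measure-preserving neural networks. arXiv:2106.10911.
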